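# On the exact variance of robust local polynomial estimators with long-memory errors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study local polynomial $M$-estimation of a trend when the errors are a function of a stationary Gaussian process with polynomially decaying correlations. The score is monotone, has regular growth and a smooth expectation, and may have jumps. Under weak moment conditions, the estimator is linearized in mean square, up to the boundary and for all bandwidths with $b\to0$, $nb\to\infty$. It follows that the covariance formula of Beran, Feng, Ghosh and Sibbertsen (2002) is incomplete for Hermite ranks above one. We find the missing terms, and the necessary and sufficient bandwidth condition under which they can always be neglected.

For Gaussian long-memory errors, odd scores and bandwidths that do not oversmooth, we also obtain the second-order term of the mean squared error. Its form changes at $d=1/4$. For $d>1/4$, an undersmoothed local linear median or Huber fit with rectangular kernel has, at interior points and in large samples, a strictly smaller mean squared error than least squares.

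## 1 Introduction

### 1.1 The model

The observations are

$$y_i=g(t_i)+\epsilon_i,\qquad t_i=i/n,\qquad \epsilon_i=G(Z_i),\qquad i=1,\dots,n.\tag{1}$$

Here $g$ is continuous on $[0,1]$, and $Z_i$ is a stationary standard Gaussian process with autocovariances $\gamma(k)$. The errors and the score $\psi$ satisfy the following conditions.

**(A1)** $|\gamma(k)|\le C(1+|k|)^{-D}$ for some $0<D<1$.

**(A2)** $\psi$ is nondecreasing, $\sup_x\{\psi(x+1)-\psi(x)\}<\infty$, and $|\psi(x)|\asymp|x|^\kappa$ as $|x|\to\infty$ for some $\kappa\in[0,1]$. If $\kappa>0$, then $E\epsilon^2<\infty$. If $\kappa=0$, then $E|\epsilon|^{\kappa_0}<\infty$ for some $\kappa_0>0$.

**(A3)** $\lambda(s)=E\psi(\epsilon+s)$ is continuously differentiable near zero, $\lambda(0)=0$ and $a=\lambda'(0)>0$.

Least squares, Huber, expectile and quantile scores are admitted. Condition (A1) allows for seasonal long memory, short memory and antipersistence. Explicit constants will be given under

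**(LM)** $\gamma(k)\sim c_\gamma k^{-D}$ as $k\to\infty$, with $c_\gamma>0$, $D=1-2d$ and $0<d<\frac12$.

Let $H_q$ be the monic Hermite polynomials, and put

$$c_q(s)=E[\psi\{G(Z)+s\}H_q(Z)],\qquad c_q=c_q(0).$$

The Hermite rank $m$ is the smallest $q$ with $c_q\ne0$. It is assumed finite wherever it is used. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

### 1.2 $M$-smoothing under long memory

For Gaussian long-memory errors, $M$-estimators are equivalent to least squares to first order. This was shown by Beran (1991) for location, by Giraitis et al. (1996) for regression and by Beran et al. (2003) for kernel smoothing. Beran, Feng, Ghosh and Sibbertsen (2002), cited below as BFGS, treat local polynomials with the rectangular kernel and an almost everywhere differentiable score. Their Theorem 1, whose proof is outlined, asserts that for $mD<1$ the $m$th Hermite term determines the asymptotic covariance whenever $b\to0$ and $nb\to\infty$.

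Higher-order expansions in probability are due to Koul and Surgailis (1997, 2000) for location and linear regression; see also Chen et al. (2011) for nonparametric regression. Such expansions give limit laws, but do not by themselves give variances. Bai and Taqqu (2019) show that a small constant shift of the Gaussian argument can lower the Hermite rank, and they determine the critical size of the shift for partial sums. Their mechanism underlies Theorems 2 and 3 below. In our setting the shift is created by the estimator, varies over the window, and acts between $G$ and $\psi$, so that $c_q(s)$ need not be analytic or even Lipschitz.

### 1.3 An example

Let $z_*=\Phi^{-1}(3/4)$, $G(z)=\max\{-z-z_*,\,2(z-z_*)\}$ and $\psi=\operatorname{sign}$, and assume (LM) with $d>\frac14$. Then $g$ is the median curve, and $\psi\circ G$ is even with rank two. Direct calculation gives

$$a=3\varphi(z_*),\qquad c_2=4z_*\varphi(z_*),\qquad c_1(s)\sim-z_*\varphi(z_*)s .$$

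A polynomial does not reproduce $g$ exactly, so the score is evaluated at slightly shifted errors, for which the rank is one. The function $G-EG(Z)$ itself has rank one. If the bandwidth of a local linear fit is tuned to least squares, as in the data example of BFGS, the extra variance term turns out to have the same order as the one they retain.

Two questions are therefore studied here.

1. What is the covariance for an arbitrary bandwidth, and exactly when does the formula of BFGS hold?
2. Under Gaussian errors, where all scores agree to first order, which estimator is better?

## 2 Definition of the estimators

Let $K$ be continuous on $[-1,1]$, positive on $(-1,1)$ and zero outside $[-1,1]$. Throughout, $b\to0$ and $N=nb\to\infty$. The point $t\in[0,1]$ may depend on $n$, and $[-1,1]\cap[-t/b,(1-t)/b]$ converges to an interval $I$. Every sequence of points has a subsequence of this kind. Interior points have $I=[-1,1]$, and the right end point has $I=[-1,0]$.

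Put $u_i=(t_i-t)/b$, $x(u)=(1,u,\dots,u^p)'$ and $x_i=x(u_i)$. Sums over $i$ run over the window $|u_i|\le1$. With $\rho(x)=\int_0^x\psi$, the estimator $\hat\beta$ is any measurable minimizer of

$$\theta\mapsto\sum_iK(u_i)\rho(y_i-x_i'\theta).\tag{2}$$

Its first component is $\hat g_\psi(t)$. For smooth $g$ it estimates $\beta=(b^jg^{(j)}(t)/j!)_{j=0,\dots,p}$.

Let $P_n=N^{-1}\sum K(u_i)x_ix_i'$, which converges to $P=\int_IKxx'$. Define

$$w(u)=K(u)P^{-1}x(u),\qquad w_i=K(u_i)P_n^{-1}x_i,\qquad\langle f_i\rangle=N^{-1}\sum_iw_if_i.\tag{3}$$

Then $\langle x_i'\theta\rangle=\theta$, and the least squares estimator is $\tilde\beta=\langle y_i\rangle$, with first component $\hat g_{LSE}(t)$. Put $\bar\beta=\langle g(t_i)\rangle$ and $\mu_i=g(t_i)-x_i'\bar\beta$. Note that $\langle\mu_i\rangle=0$ and $\max|\mu_i|\to0$.

By (A3), for large $n$ the map $\theta\mapsto\theta+a^{-1}\langle\lambda(g(t_i)-x_i'\theta)\rangle$ has Lipschitz constant at most $\frac12$ on a small ball of fixed radius about $\bar\beta$. It moves $\bar\beta$ by $o(\max|\mu_i|)$. It therefore has a unique fixed point $\beta^*$ in this ball, and

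$$\langle\lambda(\delta_i)\rangle=0\quad\text{for}\quad\delta_i=g(t_i)-x_i'\beta^*,\qquad\beta^*-\bar\beta=o(\max|\mu_i|).\tag{4}$$

If $g\in C^{p+1}[0,1]$, put

$$h=\frac{b^{p+1}g^{(p+1)}(t)}{(p+1)!},\qquad B=\int_Iw(u)u^{p+1}du,\qquad r(u)=u^{p+1}-x(u)'B.$$

Taylor's formula then gives, uniformly in $i$,

$$\beta^*=\beta+hB+o(b^{p+1}),\qquad\delta_i=h\,r(u_i)+o(b^{p+1}).\tag{5}$$

The same expansions hold for $\bar\beta$ and $\mu_i$.

## 3 Asymptotic mean squared error

### 3.1 Variance

The linearization has to be taken at the shifted errors $\epsilon_i+\delta_i$. All proofs are in the appendix.

**Theorem 1** *Assume (A1)–(A3). Let $L=a^{-1}\langle\psi(\epsilon_i+\delta_i)\rangle$ and $\sigma_n^2=E|L|^2+N^{-1}$. Then*

$$E|\hat\beta-\beta^*-L|^2=o(\sigma_n^2).\tag{6}$$

*Consequently $E\hat\beta=\beta^*+o(\sigma_n)$ and*

$$a^2\operatorname{cov}(\hat\beta)=\sum_{q\ge1}\Gamma_q+o(\sigma_n^2),\qquad\Gamma_q=\frac1{q!N^2}\sum_{i,j}w_iw_j'\,c_q(\delta_i)c_q(\delta_j)\gamma^q(i-j).\tag{7}$$

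To evaluate (7), let $\nu_q^2$ equal $N^{-qD}$, $N^{-1}\log N$ or $N^{-1}$ according as $qD<1$, $qD=1$ or $qD>1$. Put $V_*=\int_Iww'$ and, for continuous $f$,

$$V_q(f)=\int_I\int_I\frac{f(u)f(z)\,w(u)w(z)'}{|u-z|^{qD}}\,du\,dz\quad(qD<1),\qquad V_q(f)=2\int_If^2ww'\quad(qD=1).$$

These matrices are positive definite unless $f$ vanishes on $I$. Write $\tau^2=\sum_{k\in\mathbb Z}\operatorname{cov}\{\psi(\epsilon_0),\psi(\epsilon_k)\}$ when this series converges absolutely.

**Theorem 2** *Assume (A1)–(A3).*

*(i) Let (LM) hold, and let $g\in C^{p+1}[0,1]$ with $g^{(p+1)}(t)$ bounded away from zero. For each $1\le q<m$ with $qD\le1$, suppose that $c_q(s)=\alpha_qs^{k_q}\{1+o(1)\}$ as $s\to0$, with $\alpha_q$ real and $k_q$ a positive integer. Put $\alpha_m=c_m$ and $k_m=0$. Then*

$$a^2\operatorname{cov}(\hat\beta)=\sum_{1\le q\le\min(m,1/D)}\frac{\alpha_q^2c_\gamma^q}{q!}\,h^{2k_q}\nu_q^2\,V_q(r^{k_q})+1_{\{mD>1\}}\frac{\tau^2}NV_*+o(\sigma_n^2).\tag{8}$$

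*Here $\sigma_n^2$ has the order of $N^{-1}$ plus the trace of the displayed terms.*

*(ii) If instead $\sum|\gamma(k)|<\infty$, then $N\operatorname{cov}(\hat\beta)\to a^{-2}\tau^2V_*$ for every continuous $g$.*

In the example of Section 1.3, formula (8) becomes

$$\operatorname{cov}(\hat\beta)\sim\frac{z_*^2}9\left\{c_\gamma h^2N^{-D}V_1(r)+8c_\gamma^2N^{-2D}V_2(1)\right\}.$$

The least squares bandwidth for a local linear fit has $h^2\asymp N^{-D}$, so both terms contribute.

The assertion of BFGS is that only the term $q=m$ matters. In our normalization it reads

$$N^{mD}\operatorname{cov}(\hat\beta)\to\Sigma_m:=\frac{c_m^2c_\gamma^m}{m!\,a^2}V_m(1).\tag{9}$$

The next result gives its exact range of validity. No expansion of $c_q(s)$ is assumed.

**Theorem 3** *Assume (LM), and fix $m$ with $mD<1$.*

*(i) If $m=1$, then (9) holds under (A2) and (A3) for every continuous $g$.*

*(ii) Let $m\ge2$. Then (9) holds for all $g\in C^{p+1}[0,1]$ and all pairs $(\psi,G)$ of rank $m$ satisfying (A2) and (A3) if and only if*

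$$b^{2p+2}N^{(m-1)D}\log N\to0.\tag{10}$$

*(iii) If only Lipschitz scores are admitted in (ii), the necessary and sufficient condition is $b^{2p+2}N^{(m-1)D}\to0$.*

The counterexample used for (iii) has a Huber score and bounded centred errors. It meets the conditions on $\psi$ and $G$ listed in Section 1.1 of BFGS. Their theorem therefore needs an additional hypothesis for every $m\ge2$.

**Remark 1** Redescending scores are covered once a root is specified. Replace (A2) by the conditions that $\psi$ is Lipschitz and $E\psi^2(\epsilon)<\infty$. Take a pilot estimator (2) whose own score satisfies (A2) and (A3). Let $\hat\beta$ be a nearest root of $\langle\psi(y_i-x_i'\theta)\rangle=0$ if there is one within distance one of the pilot, and the pilot otherwise. Then Theorems 1, 2, 3(i) and 3(iii) remain true.

### 3.2 Bias and IMSE

The new variance terms are of smaller order than $b^{2p+2}$. The usual first-order approximation of the mean squared error is therefore valid even when (9) fails.

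**Corollary 1** *Assume (LM), (A2), (A3), $mD<1$ and $g\in C^{p+1}[0,1]$. Then*

$$E(\hat\beta-\beta)(\hat\beta-\beta)'=h^2BB'+N^{-mD}\Sigma_m+o(b^{2p+2}+N^{-mD}).\tag{11}$$

*With the same order of error, and with $B$ and $\Sigma_m$ computed for $I=[-1,1]$, the integrated mean squared error of $\hat g_\psi$ over $[0,1]$ is*

$$b^{2p+2}\frac{B_0^2}{\{(p+1)!\}^2}\int_0^1(g^{(p+1)})^2+N^{-mD}(\Sigma_m)_{00}.$$

## 4 Comparison with least squares under Gaussian errors

If $\epsilon_i=Z_i$, then $m=1$ and $a=c_1$, so the limit (9) is the same for all scores. To obtain the next term, put $V=V_1(1)$ and

$$A(u)=\int_I\frac{w(z)\,dz}{|u-z|^D},\qquad\Delta(u)=A(u)-Vx(u),\qquad v(u)=x(u)'Vx(u)-2x(u)'A(u).$$

Write $M(\hat\beta)=E(\hat\beta-\beta)(\hat\beta-\beta)'$, and define $M(\tilde\beta)$ likewise.

**Theorem 4** *Let $\epsilon_i=Z_i$ satisfy (LM), and let $\psi$ be odd and satisfy (A2). Suppose that $g\in C^{p+1}[0,1]$, $b^{2p+2}=O(N^{-D})$ and $h(c_\gamma N^{-D})^{-1/2}\to\vartheta$. Put $\mu(u)=\vartheta r(u)$ and*

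$$\Lambda=\int_I\left\{\vartheta(\mu^3+3\mu v)B+3(\mu^2+v)\Delta\right\}w'\,du.$$

*For $d\le\frac14$ put $\tau_3^2=\sum_{q\ge3}(c_q^2/q!)\sum_{k\in\mathbb Z}\gamma^q(k)$. Then, for every $0<d<\frac12$,*

$$M(\hat\beta)-M(\tilde\beta)=\frac{c_3c_\gamma^2}{6c_1}N^{-2D}(\Lambda+\Lambda')+1_{\{d\le1/4\}}\frac{\tau_3^2}{c_1^2N}V_*+o(N^{-2D}+N^{-1}).\tag{12}$$

*The same formula holds for $\operatorname{cov}(\hat\beta)-\operatorname{cov}(\tilde\beta)$ if the term containing $B$ is removed from $\Lambda$.*

For symmetric location problems, Koul and Surgailis (1997) found that the limit law of the difference between median and mean changes at $d=\frac13$. The risk changes form at $d=\frac14$ instead. The reason is that the small correlation between $\tilde\beta$ and $\hat\beta-\tilde\beta$ can outweigh the variance of the difference.

**Corollary 2** *Under the conditions of Theorem 4, let $R_n=E\{\hat g_\psi(t)-g(t)\}^2-E\{\hat g_{LSE}(t)-g(t)\}^2$.*

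*(i) If $d<\frac14$ and $\psi$ is not linear, then $NR_n$ has a positive limit.*

*(ii) Let $d>\frac14$, $p=1$, $I=[-1,1]$ and $\vartheta=0$, and let $K$ be rectangular. Then*

$$N^{2D}R_n\to\frac{c_3}{c_1}\,c_\gamma^2\,C(d),\qquad C(d)>0,$$

*with $C(d)$ given by (24). In particular, for the median and for every Huber function, $R_n<0$ for all large $n$.*

The relative gain in (ii) is small, of order $N^{-D}$. It is possible because least squares is not the best linear unbiased estimator under long memory (see Yajima 1988).

## 5 Final remarks

The variance of a robust smoother depends on the Hermite coefficients of the score at the approximation errors of the trend. Their values at zero suffice under (10), but not in general. Under Gaussian long memory, robustness can even bring a second-order gain. All bandwidths here are deterministic, and the scale of $\psi$ is fixed. We have not treated data-driven choices, nor second-order terms for scores that are not odd.

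## 6 Appendix

Constants $c,C>0$ do not depend on $n$, and $n$ is taken large. Write $J_q(f)=Ef(Z)H_q(Z)$ and $\|f\|_k=\{E|f(Z)|^k\}^{1/k}$. An event is *overwhelming* if its complement has probability $O(N^{-k})$ for every $k$. We write $Y\prec a_n$ if $\{|Y|\le N^\iota a_n\}$ is overwhelming for every $\iota>0$.

### 6.1 Auxiliary results

Let $X_i$, indexed by the window, be jointly Gaussian and standardized, with correlations $|\varrho_{ij}|\le C(1+|i-j|)^{-D}$. We have $EH_q(X_i)H_l(X_j)=q!\varrho_{ij}^q1_{\{q=l\}}$ and $N^{-2}\sum|\varrho_{ij}|^q\le C\nu_q^2$. Hence

$$\Big\|N^{-1}\sum f_i(X_i)\Big\|_2\le C\nu_q\max_i\|f_i\|_2\qquad\text{if }J_l(f_i)=0\text{ for all }l<q.\tag{13}$$

The first lemma is a moment bound in the tradition of Taqqu (1977) and Bardet and Surgailis (2013). We prove the version that we need.

**Lemma 1** *Suppose that $\|f_i\|_k\le C_k$ for all $k$, and that $\|f_i\|_2\le\bar f$. For every even $\ell$ and $0<\iota<1$ there are $Q$ and $C$, depending on the $f_i$ only through the $C_k$, such that*

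$$\Big\|N^{-1}\sum\{f_i(X_i)-Ef_i(X_i)\}\Big\|_\ell\le C\sum_{q=1}^Q\nu_q\max_i|J_q(f_i)|+CN^\iota(\bar fN^{-1/2}+N^{-1}).$$

**Proof.** Take an integer $Q\ge2\ell/(D\iota)$. On a fixed Wiener chaos the $L^\ell$ and $L^2$ norms are equivalent (Janson 1997, Theorem 5.10). Together with (13), this bounds the Hermite terms of orders $1,\dots,Q$. We may thus assume that $J_q(f_i)=0$ for $q\le Q$. Enlarging $\bar f$, we may also assume $\bar f\ge N^{-1/2}$.

Fix $s$ and $\zeta>1$. If the correlations between $X_{i_1},\dots,X_{i_s}$ are small enough, then for all functions $F_j$,

$$E\prod_{j\le s}|F_j(X_{i_j})|\le2\prod_{j\le s}\|F_j\|_\zeta.\tag{14}$$

This is Hölder's inequality, because the density of the vector relative to the independent case has $L^{\zeta/(\zeta-1)}$ norm close to one.

Split the window into residue classes modulo $\lceil N^{\iota/2}\rceil$. Within a class, correlations between distinct indices are $O(N^{-D\iota/2})$. Expand the $\ell$th moment of the sum over one class into terms $E\prod_{j\le s}f_{i_j}^{k_j}(X_{i_j})$ with distinct indices.

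Suppose first that some exponent, say $k_1$, equals one. The projection of $X_{i_1}$ on the span of the other $s-1$ variables has standard deviation $O(N^{-D\iota/2})$. By Mehler's formula, the conditional expectation of $f_{i_1}(X_{i_1})$ given these variables has $L^2$ norm $O(N^{-QD\iota/2})=O(N^{-\ell})$. All such terms together contribute $O(1)$.

In the remaining terms all $k_j\ge2$, so $s\le\ell/2$. Choose $\zeta>1$ with $1-\zeta^{-2}\le\iota$. For $2\le k\le\ell$, Hölder's inequality gives $E|f_i|^{k\zeta}\le C(Ef_i^2)^{1/\zeta}$, and therefore

$$\|f_i^k\|_\zeta\le C\bar f^{\,2/\zeta^2}\le CN^\iota\bar f^2.$$

By (14), these terms contribute at most $C(N^{1+\iota}\bar f^2)^{\ell/2}$. Take $\ell$th roots and add over the classes. ∎

If $|f|\le C$ and $\|f\|_1\le Cs$ with $0<s\le\frac12$, then splitting the integral at $|z|=2\{\log(1/s)\}^{1/2}$ shows that

$$|J_q(f)|\le C_q\,s\log^{q/2}(1/s).\tag{15}$$

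**Lemma 2** *Let $\psi$ be as in (A2). Let $e_i$ be a function of $X_i$ such that $s\mapsto E\psi(e_i+s)$ is finite and Lipschitz near zero, uniformly in $i$ and $n$. Put*

$$S(\theta)=\langle\psi(e_i-x_i'\theta)\rangle,\qquad\bar S(\theta)=ES(\theta),\qquad U(\theta)=S(\theta)-S(0)-\bar S(\theta)+\bar S(0).$$

*There is $\eta_0>0$ such that, for every $\iota>0$, the following holds on an overwhelming event. For all $|\theta_1|,|\theta_2|\le\eta_0$,*

$$|U(\theta_1)-U(\theta_2)|\le N^\iota\left\{N^{-D/2}|\theta_1-\theta_2|+(|\theta_1-\theta_2|/N)^{1/2}+N^{-1}\right\}.\tag{16}$$

*Moreover, every minimizer $\theta$ of $\sum K(u_i)\rho(e_i-x_i'\theta)$ with $|\theta|\le\eta_0$ satisfies $|S(\theta)|\le N^{\iota-1}$.*

**Proof.** Take a grid of mesh $1/N$. For two grid points at distance $s$, the corresponding increments $f_i$ of the score are bounded. By monotonicity $\|f_i\|_1\le Cs$, and hence $\|f_i\|_2^2\le Cs$. Lemma 1, (15), Markov's inequality and a union bound give (16) on the grid.

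If $\theta_0$ is a grid point nearest to $\theta$, then

$$|S(\theta)-S(\theta_0)|\le\frac CN\sum_i\{\psi(e_i-x_i'\theta_0+C/N)-\psi(e_i-x_i'\theta_0-C/N)\}.$$

The right side has mean $O(1/N)$. By Lemma 1, its maximum over the grid is $\prec1/N$. This proves (16).

The last display remains true if the scores in $S(\theta)$ are replaced by any values between their one-sided limits. At a minimizer, some such choice makes $S(\theta)$ zero. This proves the second claim. ∎

In Lemma 3 and Section 6.2 we take $X_i=Z_i$, $e_i=\epsilon_i+\delta_i$ and $\hat\theta=\hat\beta-\beta^*$. Then $\bar S(0)=0$ and $S(0)=aL$.

**Lemma 3** *Under (A1)–(A3), for every $\eta>0$,*

$$E[(1+|\hat\theta|^2)1_{\{|\hat\theta|>\eta\}}]=o(1/N).$$

*If $\psi$ is bounded or $\epsilon$ has all moments, the left side is $O(N^{-k})$ for every $k$.*

**Proof.** *Step 1: averages.* Let $|f_i|\le F$ for a fixed $F$ with $\|F\|_2<\infty$, and put $Y=N^{-1}\sum\{f_i(Z_i)-Ef_i(Z_i)\}$. We claim that

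$$E[Y^21_{\{|Y|>\eta\}}]=o(1/N).\tag{17}$$

Let $Y_2$ consist of the Hermite terms of order above $1/D$ of the average formed from $f_i1_{\{F>R\}}$, and put $Y_1=Y-Y_2$. By (13), $EY_2^2\le CN^{-1}E[F^21_{\{F>R\}}]$. For fixed $R$, Lemma 1 gives $\|Y_1\|_\ell=O(N^{-D/2})$ for every $\ell$. Since

$$Y^21_{\{|Y|>\eta\}}\le4Y_1^21_{\{|Y_1|>\eta/2\}}+4Y_2^2,$$

(17) follows on letting first $n$ and then $R$ tend to infinity. If $F$ has all moments, no truncation is needed and the bound is $O(N^{-k})$.

*Step 2: localization.* We may take $\eta$ small. By (A3), $\theta'P_n\bar S(\theta)\le-c\eta^2$ on the sphere $|\theta|=\eta$. On the event of Lemma 2 with $\iota<D/2$, the inequality $|S(0)|\le c'\eta$ with small $c'$ therefore implies $\theta'P_nS(\theta)<0$ on this sphere. The vector $-NP_nS(\theta)$ is a subgradient of the convex objective, so $|\hat\theta|\le\eta$. Step 1, applied to $S(0)$, gives the stated bounds for $P(|\hat\theta|>\eta)$.

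*Step 3: tails.* Put $z_i=x_i'\hat\theta$. With suitable values of $\psi$ at its jumps,

$$\sum K(u_i)z_i\psi(e_i-z_i)=0.\tag{18}$$

Also $N^{-1}\sum K(u_i)|z_i|^{1+\kappa}\ge c|\hat\theta|^{1+\kappa}$, because $P_n\to P$.

Let $\kappa>0$. Distinguishing whether or not $|z|\ge2|e|+C$, we obtain from (A2)

$$z\psi(e-z)\le-c|z|^{1+\kappa}+C|z|(1+|e|^\kappa).$$

By (18) and Jensen's inequality, $|\hat\theta|\le C(1+N^{-1}\sum|\epsilon_i|)$. Step 2 and Step 1 with $f_i=|G|$ finish this case.

Let $\kappa=0$. For every $R\ge1$,

$$z\psi(e_i-z)\le-c|z|+C|z|1_{\{|\epsilon_i|>R\}}+CR.$$

By (18), there is $c''>0$ such that $|\hat\theta|\le CR$ unless at least $c''N$ of the $|\epsilon_i|$ exceed $R$. In the latter case, for any fixed $s$, there are $s$ such indices at mutual distances at least $c''N/(2s)$. By (14) with $\zeta=2$,

$$P(|\hat\theta|>CR)\le CN^sR^{-s\kappa_0/2}.$$

Taking $s>8/\kappa_0$ gives $E|\hat\theta|^4\le CN^s$. Step 2 and the Cauchy–Schwarz inequality complete the proof. ∎

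### 6.2 Proofs for Section 3

**Proof of Theorem 1.** Fix a small $\xi>0$. By (A3), there is $0<\eta\le\eta_0$ such that $|\bar S(\theta)+a\theta|\le a\xi|\theta|$ for $|\theta|\le\eta$. Let $\mathcal E$ be the intersection of $\{|\hat\theta|\le\eta\}$ with the event of Lemma 2, for some $\iota<\min(D/2,1/6)$. We have

$$S(\hat\theta)=aL+\bar S(\hat\theta)+U(\hat\theta),\qquad N^\iota(|\hat\theta|/N)^{1/2}\le N^{-\iota}|\hat\theta|+N^{3\iota-1}.$$

On $\mathcal E$, Lemma 2 therefore gives

$$|\hat\theta-L|\le2\xi|\hat\theta|+\xi N^{-1/2},\qquad\text{and so}\qquad|\hat\theta-L|\le4\xi(|L|+N^{-1/2}).\tag{19}$$

By Lemma 3, both $P(\mathcal E^c)$ and $E[|\hat\theta|^21_{\mathcal E^c}]$ are $o(1/N)$. By (17),

$$E[|L|^21_{\mathcal E^c}]\le P(\mathcal E^c)+E[|L|^21_{\{|L|>1\}}]=o(1/N).$$

As $\xi$ is arbitrary, (6) follows. Finally, $EL=0$ by (4), and the Hermite expansion of $L$ gives (7). ∎

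**Proof of Theorem 2.** Let $qD\le1$ and $\max_i|f_i-f(u_i)|\to0$ with $f$ continuous. Then (LM) implies

$$\nu_q^{-2}N^{-2}\sum_{i,j}w_iw_j'f_if_j\gamma^q(i-j)\to c_\gamma^qV_q(f).\tag{20}$$

For $qD<1$ this is a Riemann sum, in which the pairs with $|i-j|\le\eta N$ contribute $O(\eta^{1-qD})$. For $qD=1$ only these pairs matter, and one uses uniform continuity and $\sum_{|k|\le\eta N}\gamma^q(k)\sim2c_\gamma^q\log N$.

By monotonicity and (A3),

$$E\{\psi(\epsilon+\delta_i)-\psi(\epsilon)\}^2\le C|\lambda(\delta_i)|\le C|\delta_i|.\tag{21}$$

By (5) and (21), $c_q(\delta_i)=\alpha_qh^{k_q}\{r^{k_q}(u_i)+o(1)\}$ uniformly in $i$, for $q\le\min(m,1/D)$. Thus (20) evaluates these $\Gamma_q$. For $m<q\le1/D$ we have $\Gamma_q=O(\nu_q^2)=o(\nu_m^2)$.

By (13) and (21), replacing $\delta_i$ by zero changes the Hermite terms of $L$ of order above $1/D$ by $o(N^{-1/2})$ in $L^2$. After this replacement they form a weighted average of a stationary sequence with absolutely summable covariances. Hence $N$ times their covariance matrix converges to the long-run variance of that sequence times $V_*$. If $mD\le1$, this part is $o(\nu_m^2)$. If $mD>1$, the long-run variance is $\tau^2/a^2$. This proves (i).

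In case (ii), (13) holds with $N^{-1/2}$ in place of $\nu_1$. The argument of the last paragraph then applies to all of $L$. ∎

**Proof of Theorem 3.** By (13), (20) and (21),

$$a^{-2}N^{mD}\Gamma_m\to\Sigma_m,\qquad\sum_{q>m}\Gamma_q=o(N^{-mD}).$$

All $\Gamma_q$ are nonnegative definite and $N^{-1}=o(N^{-mD})$. By Theorem 1, (9) is therefore equivalent to

$$\operatorname{tr}\Gamma_q=o(N^{-mD})\qquad(1\le q<m).\tag{22}$$

This proves (i).

*Sufficiency.* Put $s=b^{p+1}$. For $q<m$ we have $c_q=0$. Hence (5) and (15), applied to $\psi(G+\delta_i)-\psi(G)$, give

$$\operatorname{tr}\Gamma_q\le Cs^2\log^q(1/s)N^{-qD}.\tag{23}$$

The function $s^2\log(1/s)$ is increasing and regularly varying near zero. Condition (10) is thus equivalent to $s^2\log(1/s)=o(N^{-(m-1)D})$, which gives (22) for $q=1$. For $q\ge2$, the right side of (23) is then $O(N^{-(m-1+q)D}\log^qN)=o(N^{-mD})$. If $\psi$ is Lipschitz, (23) holds without the logarithm.

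*Necessity.* Take $g(t)=t^{p+1}$, so that $h=b^{p+1}$. By the theorem of Hobby and Rice (1965), any $m$ integrable functions on an interval are orthogonal to some $\pm1$-valued function with at most $m$ sign changes. Apply this to $z^j\varphi(z)$, $0\le j<m$, on an interval $J$, using the variable $\Phi(z)$ if $J$ is unbounded. Call the resulting function $\varsigma$, and set it to zero outside $J$. Some polynomial of degree at most $m$ has the same sign as $\varsigma$ almost everywhere on $J$. Hence $\varsigma$ has Hermite rank exactly $m$.

For (iii), take $J=[1,2]$, $G=\varsigma$ and $\psi(x)=\max\{-\frac12,\min(x,\frac12)\}$. For $|s|\le\frac12$,

$$\psi\{G(z)+s\}=\tfrac12\varsigma(z)+s1_{\{z\notin J\}}.$$

So (A3) holds, the rank is $m$, and $c_1(s)=-\{\varphi(1)-\varphi(2)\}s$. By (20), $\operatorname{tr}\Gamma_1\asymp h^2N^{-D}$. Now (22) forces the condition in (iii).

For (ii), take $J=\mathbb R$ and $\psi=\operatorname{sign}$. We may suppose that $\varsigma=1$ on some $(z_0,\infty)$ and $\varsigma=-1$ on a bounded interval $(z_1,z_2)$. Put $G(z)=1-\Phi(z)$ on the first interval, $G(z)=\Phi(z_1)-\Phi(z)$ on the second, and $G=\varsigma$ elsewhere. Then $\psi\circ G=\varsigma$, and $\lambda(s)=2s$ near zero. As $s\downarrow0$,

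$$c_1(s)=O(s),\qquad c_1(-s)=-2\varphi\{\Phi^{-1}(1-s)\}\sim-2s\{2\log(1/s)\}^{1/2}.$$

Consequently, uniformly in $i$,

$$c_1(\delta_i)=2h\{2\log(1/h)\}^{1/2}\,[\min\{r(u_i),0\}+o(1)].$$

Since $\int_IKr=0$, the nonzero polynomial $r$ is negative on part of $I$. By (20), $\operatorname{tr}\Gamma_1\asymp h^2\log(1/h)N^{-D}$, and (22) forces (10). ∎

**Proof of Corollary 1.** The bound (23) is $o(s^2)$ if $s\ge1/N$, and $o(1/N)$ otherwise. Theorem 1 and (5) now give (11). Every sequence of points $t$ has a subsequence to which (11) applies. The expansion is therefore uniform on $[b,1-b]$, and the mean squared error is uniformly $O(b^{2p+2}+N^{-mD})$ on the remaining set of length $2b$. Integrate over $t$. ∎

**Proof of Remark 1.** For Lipschitz $\psi$, the increment bounds used in (16), (21) and (23) are immediate. In Step 2 of Lemma 3, the inequality $\theta'P_nS(\theta)<0$ on the sphere yields a root within $\eta$ of $\beta^*$, by Brouwer's theorem. The pilot satisfies Lemma 3, and by (4) its centring differs from $\beta^*$ by $o(1)$. With probability $1-o(1/N)$, therefore, $\hat\beta$ is a root within $3\eta$ of $\beta^*$. It is always within distance one of the pilot. The first assertion of Lemma 3 follows, and the proofs above apply with $\mathcal E$ restricted to the event that $\hat\beta$ is a root. ∎

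### 6.3 Proofs for Section 4

**Proof of Theorem 4.** Condition (A3) holds with $a=c_1>0$. We expand around the least squares fit. In this proof put

$$e_i=y_i-x_i'\tilde\beta,\qquad\xi=\tilde\beta-\beta,\qquad T=\hat\beta-\tilde\beta,\qquad L=c_1^{-1}\langle\psi(e_i)\rangle,\qquad R=T-L.$$

Then $\langle e_i\rangle=0$, the vector $T$ minimizes $\sum K(u_i)\rho(e_i-x_i'\theta)$, and

$$M(\hat\beta)-M(\tilde\beta)=E\xi T'+ET\xi'+ETT'.$$

*Step 1: the residuals.* Write $e_i=\mu_i+s_iX_i$ with $X_i$ standard normal and $s_i^2=1+v_i$. Put $\zeta=(c_\gamma N^{-D})^{1/2}$. Riemann approximation gives $\operatorname{cov}(\tilde\beta,Z_i)=\zeta^2\{A(u_i)+o(1)\}$ and $\operatorname{cov}(\tilde\beta)=\zeta^2\{V+o(1)\}$. Together with (5) this yields, uniformly in $i$,

$$E\xi=\zeta\{\vartheta B+o(1)\},\qquad\mu_i=\zeta\{\mu(u_i)+o(1)\},$$

$$\operatorname{cov}(\xi,e_i)=\zeta^2\{\Delta(u_i)+o(1)\},\qquad v_i=\zeta^2\{v(u_i)+o(1)\}.$$

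Also $\operatorname{cov}(e_i,e_j)=\gamma(i-j)+O(N^{-D})$. Since $|i-j|\le2N$, the bound (13) and Lemmas 1 and 2 apply to these $X_i$ and $e_i$.

The function $F(\mu,v)=E\psi(\mu+\sqrt{1+v}\,Z)$ is smooth near the origin and odd in $\mu$. It satisfies $\partial_vF=\frac12\partial_\mu^2F$ and $\partial_\mu^qF(0,0)=c_q$. Hence

$$F=c_1\mu+\tfrac{c_3}6(\mu^3+3\mu v)+O\{|\mu|(\mu^2+|v|)^2\},$$

$$\partial_\mu F=c_1+\tfrac{c_3}2(\mu^2+v)+O\{(\mu^2+|v|)^2\},\qquad\partial_\mu^2F=O(|\mu|).$$

The $q$th Hermite coefficient of $z\mapsto\psi(\mu+s_iz)$ is $s_i^q\partial_\mu^qF(\mu,v_i)$.

*Step 2: the main terms.* By Gaussian regression,

$$E\xi\psi(e_i)=F(\mu_i,v_i)E\xi+\partial_\mu F(\mu_i,v_i)\operatorname{cov}(\xi,e_i).$$

The terms containing $c_1$ add up to $c_1E\xi e_i$, and they cancel in $E\xi L'$ because $\langle e_i\rangle=0$. Thus

$$E\xi L'=\frac{c_3}{6c_1}\zeta^4\Lambda+o(\zeta^4).$$

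Next write $c_1L=\langle\psi(e_i)-c_1e_i\rangle$. The summands have Hermite coefficients $O(\zeta^3)$, $O(\zeta^2)$ and $O(\zeta)$ in orders $0$, $1$ and $2$. Since $\zeta^3+\zeta^2\nu_1+\zeta\nu_2=O(\nu_3)$, (13) and Lemma 1 give

$$\|L\|_2=O(\nu_3),\qquad L\prec\nu_3.$$

If $D<\frac12$, then $\nu_3^2=o(N^{-2D})$, so $ELL'$ is negligible.

If $D\ge\frac12$, the terms of orders $0,1,2$ are $o(N^{-1/2})$ in $L^2$. In the other terms, $\psi(\mu_i+s_iX_i)$ may be replaced by $\psi(X_i)$, by (13) and $L^2$ convergence of these functions. For fixed $i-j$ we have $\varrho_{ij}\to\gamma(i-j)$ uniformly, and $|\varrho_{ij}|^3$ has a summable majorant. Dominated convergence gives $N\,ELL'\to c_1^{-2}\tau_3^2V_*$.

*Step 3: the remainder.* By Lemma 3 and the normality of $\tilde\beta$, we have $E[|T|^21_{\{|T|>\eta\}}]=O(N^{-k})$ for all $\eta>0$ and all $k$. The variables $L$ and $\xi$ have bounded moments of every order. Complements of overwhelming events can therefore be ignored in the second moments below.

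By Step 1,

$$\bar S(\theta)-\bar S(0)=-c_1\theta+O\{|\theta|(N^{-D}+|\theta|^2)\}.$$

The argument for (19) gives $|T|\le C(|L|+N^{-1/2})$ on an overwhelming event, so $T\prec\nu_3$. Lemma 2 then yields

$$c_1R-U(T)\prec\nu_3N^{-D}+N^{-1},\qquad R\prec\nu_3N^{-D/2}+(\nu_3/N)^{1/2}.$$

It follows that $\|R\|_2=o(\nu_3)$ and $ETT'=ELL'+o(\nu_3^2)$. Moreover, for every $\iota>0$,

$$|E\xi R'|\le CN^\iota\{\nu_3N^{-D}+\nu_3^{1/2}N^{-(1+D)/2}\}.$$

Apart from logarithms, the two terms in braces decay with exponents $5D/2$ and $\frac12+5D/4$ if $D\le\frac13$. The exponents are $\frac12+D$ and $\frac34+D/2$ if $D>\frac13$. All of them exceed $\min(2D,1)$ unless $D=\frac12$. This proves (12) for $d\ne\frac14$.

*Step 4: the case $D=\frac12$.* Let $\xi_0$ be a component of $N^{1/4}\xi$. We must show that $E\xi_0R=o(N^{-3/4})$. We use the idea of noise sensitivity (Benjamini et al. 1999): a slight perturbation of $Z$ hardly changes $\xi_0$ and $L$, but it decorrelates $U$.

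Fix $0<\iota<1/\{64(p+2)\}$. Take the grid of mesh $N^{-1/2-\iota}$ in the cube $|\theta|_\infty\le2N^{-1/2+\iota}$. It has $O(N^{2\iota(p+1)})$ points. Let $\chi_\theta$ be the associated products of tent functions. They have Lipschitz constant $O(N^{1/2+\iota})$ and sum to one on the cube of half the size. Since $L\prec N^{-1/2}$ and $T-L\prec N^{-3/4}$, Step 3 and (16) give

$$c_1R-\sum_\theta\chi_\theta(L)U(\theta)\prec N^{-3/4-\iota/2}.$$

The sum on the left is bounded. It therefore suffices to prove, uniformly over the grid, that

$$|E\,YU|\le CN^{-3/4-1/32+2\iota},\qquad\text{where }Y=\xi_0\chi_\theta(L),\quad U=U(\theta).$$

Let $\omega=N^{-1/4}$ and $Z^\circ=e^{-\omega}Z+(1-e^{-2\omega})^{1/2}\check Z$, where $\check Z$ is an independent copy of the process $Z$. A circle marks quantities computed from $Z^\circ$. The pair $(Z,Z^\circ)$ is exchangeable, so

$$E\,YU=E[(Y-Y^\circ)U]+E[Y\,E(U^\circ\mid Z)].$$

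By Mehler's formula, $E(U^\circ\mid Z)$ is obtained from $U$ by multiplying the $q$th Hermite term by $e^{-q\omega}$.

Put $f_i(z)=\psi(\mu_i-x_i'\theta+s_iz)-\psi(\mu_i+s_iz)$. By Step 1,

$$J_q(f_i)=-s_i^{-1}\int_0^{x_i'\theta}J_{q+1}\{\psi(\mu_i-y+s_i\,\cdot)\}\,dy.$$

Hence $J_1(f_i)=O(|\theta|N^{-1/4})$, and Parseval's identity gives

$$\sum_qe^{-2q\omega}J_q^2(f_i)/q!\le C|\theta|^2\sup_q(q+1)e^{-2q\omega}\le C|\theta|^2/\omega.$$

Also $\|f_i\|_2^2\le C|\theta|$. Apply (13) separately to the first Hermite term and to the rest. This yields

$$\|U\|_2\le CN^{-3/4+\iota},\qquad\|E(U^\circ\mid Z)\|_2\le CN^{-7/8+2\iota}.$$

It remains to bound $Y-Y^\circ$. The Gaussian variables $W_i=(e_i+e_i^\circ)/2$ and $(e_i-e_i^\circ)/2$ are independent. The first has variance close to one, and the second is centred with variance $O(\omega)$. By (A2), the function $y\mapsto E\psi(W_i+y)$ is globally Lipschitz, so that

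$$E\{\psi(W_i+y)-\psi(W_i-y)\}^2\le C|y|(1+|y|).$$

Thus $E\{\psi(e_i)-\psi(e_i^\circ)\}^2\le C\omega^{1/2}$. Let $L_q$ be the $q$th Hermite term of $L$. Using $\|L\|_2^2\le C/N$ for $q\le2$, and (13) for the terms with $q\ge3$, we get

$$\|L-L^\circ\|_2^2=2\sum_q(1-e^{-q\omega})\|L_q\|_2^2\le\frac CN\Big[\omega+\max_iE\{\psi(e_i)-\psi(e_i^\circ)\}^2\Big]\le\frac{C\omega^{1/2}}N.$$

Since $0\le\chi_\theta\le1$,

$$\|Y-Y^\circ\|_2\le\|\xi_0-\xi_0^\circ\|_2+\|\xi_0\|_4\,\|\chi_\theta(L)-\chi_\theta(L^\circ)\|_2^{1/2}\le CN^{\iota/2-1/32}.$$

The Cauchy–Schwarz inequality gives the required bound on $E\,YU$, and (12) is proved.

For the covariance matrices, repeat the argument with $\xi-E\xi$ in place of $\xi$, and note that $|ET|^2=O(\zeta^6)+o(\nu_3^2)$. ∎

**Proof of Corollary 2.** (i) We need $\tau_3^2>0$. Some odd $q\ge3$ has $c_q\ne0$. Since $D>\frac12$, the function $\sum_k\gamma^{q-1}(k)e^{ikx}$ is continuous and nonnegative, and it is at least one at $x=0$. Its integral against the spectral measure of $Z$ is $\sum_k\gamma^q(k)$. This measure charges every neighbourhood of zero, since otherwise the partial sums of $Z$ would have bounded variance, contrary to (LM). The sum is thus positive. All other terms of $\tau_3^2$ are nonnegative.

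(ii) Here $w(u)=(\frac12,\frac32u)'$. Let $u$ be uniform on $[-1,1]$. Since $\Delta_0=A_0-EA_0(u)$, Theorem 4 gives the stated limit with $C(d)=\operatorname{cov}\{A_0(u),v(u)\}$.

Put $\alpha=2d$, $s=(1+u)/2$ and $\bar A=2^\alpha/\{\alpha(\alpha+1)\}$. Integration gives $A_0=\bar Af_0$ and $A_1=3\bar Af_1$, where

$$f_0=\tfrac{\alpha+1}2\{s^\alpha+(1-s)^\alpha\},\qquad f_1=uf_0+\alpha\{(1-s)^{\alpha+1}-s^{\alpha+1}\}.$$

We have $Ef_0=1$ and $E\,uf_1=(1-\alpha)/(\alpha+3)$. Therefore

$$v/\bar A=1+\frac{9(1-\alpha)}{\alpha+3}u^2-2f_0-6uf_1.$$

Let $l=\alpha(1-\alpha)/\{(\alpha+2)(\alpha+3)\}$ and $W=\operatorname{var}f_0$. Beta integrals give

$$W=\frac{(\alpha+1)^2}2\left\{\frac1{2\alpha+1}+\frac{\Gamma^2(\alpha+1)}{\Gamma(2\alpha+2)}\right\}-1,$$

$$\operatorname{cov}(f_0,u^2)=-\frac23l,\qquad E\,uf_0f_1=\frac1{2\alpha+3}\left(\frac{W+1}{\alpha+1}-\frac{\alpha^2}2\right).$$

Collecting terms, with $\chi=W/l^2$,

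$$C(d)=\bar A^2\,\frac{\alpha(1-\alpha)^2\left\{3(\alpha+2)(\alpha^3+3\alpha^2+6\alpha+6)-2\chi\alpha(2\alpha^2+5\alpha+6)\right\}}{(\alpha+1)(2\alpha+3)(\alpha+2)^2(\alpha+3)^2}.\tag{24}$$

To bound $\chi$, expand $f_0$ in the Legendre polynomials $\mathcal P_k$. The odd coefficients vanish. For even $k\ge2$, Rodrigues' formula gives

$$Ef_0\mathcal P_k(u)=\frac{\alpha(\alpha-1)\cdots(\alpha-k+1)}{(\alpha+2)\cdots(\alpha+k+1)}.$$

By Parseval's identity,

$$\chi=\sum_{k=2,4,\dots}(2k+1)\prod_{j=2}^{k-1}\left(\frac{j-\alpha}{j+2+\alpha}\right)^2,$$

which decreases in $\alpha\in(0,1)$. At $\alpha=\frac12$ we have $W=(9\pi-28)/64$ and $l=1/35$, so $\chi<5.5$. For $\frac12<\alpha<1$, the braces in (24) are consequently at least

$$36-12\alpha-19\alpha^2-7\alpha^3+3\alpha^4.$$

This polynomial decreases on $[0,1]$ and equals one at $\alpha=1$. Hence $C(d)>0$.

Finally, $c_3=-c_1$ for the sign function, and $c_3=\int_{-c}^cH_2\varphi=-2c\varphi(c)<0$ for the Huber function with corner $c$. ∎
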